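# Better Data, Worse Policy: The Sharp Worst-case Loss of ReZero's Backward-view Reanalyze with Exact Values

Claude

*Autonomous unpublished manuscript*

## Abstract

ReZero accelerates MuZero's reanalyze process by scoring the logged action with a reused value and no exploration bonus. Its authors prove that a single search concentrates on the optimal action, and suggest that the rule may give better targets in offline training. We determine its limits when each round of targets becomes the next prior. Our model is tabular, with exact action values, a unique optimal action, $n$ simulations and exploration constant $c$. Suppose a fraction $\theta$ of the logged actions is optimal. As $n$ and the number of rounds grow, with suitably vanishing root noise, the averaged policy loses at most $(\Lambda(\theta)+o(1))\,c/\sqrt n$ per step, where

$$\Lambda(\theta)=\tfrac14\Big(\theta+\sqrt{4\theta-3\theta^2}\Big)^2 .$$

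Examples with many actions approach this constant in every round. Since $\Lambda$ increases from $0$ to $1$, better data make the best possible guarantee worse. For $K$ actions, a uniform initial policy and no root noise, a one-line change to the rule lowers the limiting loss to $O(cK^2n^{-3/2})$.

## 1 Introduction

Reinforcement learning algorithms based on Monte Carlo Tree Search (MCTS) use search to improve a policy. In AlphaZero (Silver et al., 2018) and MuZero (Schrittwieser et al., 2020), the policy guides a search and is then trained on its visit counts. Reanalyze (Schrittwieser et al., 2021) repeats this on stored data, which makes offline training possible but is expensive.

ReZero (Xuan et al., 2024) lowers the cost by searching a stored trajectory backwards. The value of the logged action is then already available, so its subtree is skipped and its exploration bonus is removed. The whole buffer is reanalyzed periodically. Theorem 1 of that paper bounds the visits to suboptimal actions in one search. The authors observe that their bound is smaller than the one they obtain for AlphaZero, and propose offline training as the setting where this could matter most.

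However, offline training runs many searches, and the output of one is the prior of the next. A bound for a fixed prior does not say where this loop goes.

In this paper, we show that it can go the wrong way. When the visit distribution equals the prior, MuZero gives the actions nearly equal bonuses, of about $c/\sqrt n$, and these cancel. Removing one bonus handicaps the logged action by that amount, and training compounds the handicap. For a tabular policy and exact values, our contributions are:

- **Reversal.** With two actions, no root noise and a gap below an explicit threshold, ReZero learns to take the wrong action about as often as the data take the right one. This happens even from a nearly optimal policy (Theorem 1).
- **The sharp worst case.** We prove the upper bound $\Lambda(\theta)c/\sqrt n$ for the averaged policy, up to explicit error terms and with some root noise. No smaller constant holds for all numbers of actions (Theorem 2).
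- **A repair.** A modified rule keeps the reuse and achieves limiting loss $O(cK^2n^{-3/2})$ from a uniform policy, without root noise (Theorem 3).

## 2 Related Work

### 2.1 MCTS-based Algorithms

The bandit view of tree search goes back to Kocsis and Szepesvári (2006). Shah et al. (2019) give finite-time guarantees for polynomial bonuses, and Orseau and Munos (2024) give a doubly exponential lower bound for AlphaZero's rule on a chain. These results, like the theorem of Xuan et al., concern one search. Our lower bounds already hold at depth one and persist under unlimited retraining.

### 2.2 MCTS as Policy Improvement

The closest work is that of Grill et al. (2020). They show that AlphaZero's visit distribution tracks a regularized policy of the form $\lambda p_b/(\alpha-Q_b)$. Lemma A is a finite-budget version of that idea which allows an action without a bonus. Danihelka et al. (2022) show that AlphaZero can fail to improve its policy when some root actions are unvisited. Wu (2019) removes exploratory visits from policy targets. The failure studied here has a different cause, since it occurs with all values known and depends on which actions were logged. To our knowledge, the repeated application of ReZero's rule has not been analyzed before.

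Two standard ideas enter the proofs. One is the logarithmic potential from multiplicative weights (Arora et al., 2012). The other is the lower-quota argument for Jefferson's apportionment method (Balinski and Young, 1982).

## 3 Preliminaries

### 3.1 Bandit-view Tree Search

Fix a state with actions $1,\dots,K$ and values $Q_1,\dots,Q_K$. Action $1$ is the unique optimal action, and $\Delta_b=Q_1-Q_b$. A search has a prior $p$, a constant $c>0$ and $n\ge2$ simulations. After $s$ simulations, with visit counts $N_b$, it selects an action maximizing

$$Q_b+\mathbb 1\{b\in B\}\;c\,p_b\,\frac{\sqrt s}{1+N_b}.\tag{1}$$

Ties are broken arbitrarily. The policy target is the final visit distribution $\pi_b=N_b/n$.

The set $B$ specifies which actions receive a bonus. MuZero uses all actions. ReZero with logged action $a$ uses all actions except $a$, and we write $\pi^a(p)$ for its target. As in Section 4.1 of Xuan et al., a visit to $a$ ends that simulation at the root and the search continues.

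Except where stated, every action is scored with its exact value, even before its first visit. This includes the reused value, which is the ideal case that motivates ReZero.

### 3.2 Repeated Reanalyze

Let $\beta$ be the distribution of logged actions at this state, and let $\theta=\beta(1)$. One round reanalyzes the entire buffer and fits a tabular policy by cross-entropy. The minimizer is the average target, so

$$p_j=(1-\eta)P_j+\frac{\eta}{K},\qquad P_{j+1}=\sum_a\beta(a)\,\pi^a(p_j).\tag{2}$$

Here $\eta\in[0,1]$ is the weight of root noise, which we take to be uniform. Unless stated otherwise, $P_0$ is uniform. The averaged policy is $\bar P_J=\frac1J\sum_{j=1}^JP_j$. We write

$$\mathrm{Loss}(P)=\sum_bP(b)\Delta_b,\qquad \lambda=\frac{c\sqrt{n-1}}{n}\sim\frac c{\sqrt n}.$$

## 4 Method

Section 4.1 solves the two-action case, Section 4.2 gives the sharp bound, and Section 4.3 repairs the rule. All proofs are in Appendix A.

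### 4.1 Backward-view Reanalyze with Two Actions

If the worse action is logged, it receives no visits. If the better action is logged, the worse one keeps its bonus, and its probability can be multiplied by $\lambda/\Delta_2$. The two effects balance at an exact threshold.

**Theorem 1.** Let $K=2$, $\eta=0$ and $\Delta_2=\delta\lambda$.

(a) If $\delta>\theta$, then $P_j(2)\le(\theta/\delta)^jP_0(2)$ for every initial policy.

(b) Suppose $\delta<\theta$ and $(n-3)(\theta-\delta)>\delta$. Put $\hat p=\frac{\theta\delta}{n(\theta-\delta)}$. For every initial policy with $P_0(2)>\hat p$ and every $j\ge1$,

$$\min\Big\{\theta\big(1-\tfrac3n\big),\ \hat p+(\theta/\delta)^j\big(P_0(2)-\hat p\big)\Big\}\le P_j(2)\le\theta .$$

(c) Suppose instead that the data are collected by the learned policy: in round $j$, $\beta$ is any convex combination of $P_0,\dots,P_j$. If $P_0$ is uniform and $\delta\le\frac12-\frac1n$, then $|P_j(2)-\frac12|\le\frac1n$ for all $j$.

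In part (b), the eventual probability of the *wrong* action is within $3/n$ of the logged frequency of the *right* one. For fixed $\delta<\theta$, an initial error of order $1/n$ is enough to cause this. Part (c) shows that online collection, as used in ReZero, can leave the policy essentially uniform forever.

Theorem 1 of Xuan et al. is not contradicted. It fixes the gaps and lets $n$ grow, whereas training fixes $n$ and repeats the search.

### 4.2 Theoretical Analysis

Let $z(\theta)$ be the nonnegative root of

$$z^2=\theta z+\theta(1-\theta),\tag{3}$$

so that $\Lambda(\theta)=z(\theta)^2$. The function $z$ increases strictly from $z(0)=0$ to $z(1)=1$, and $z(\theta)\ge\theta$. Thus $\theta\le\Lambda(\theta)\le2\theta$. For example, $\Lambda(1/3)=4/9$.

**Theorem 2.** Consider ReZero's iteration (2) from the uniform policy, with $n>K^2$.

(a) For all values with a unique optimal action, every $\beta$, every $\eta>0$ and every $J\ge1$,

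$$\mathrm{Loss}(\bar P_J)\le\lambda\big(\Lambda(\theta)+2\varepsilon\big),\qquad \varepsilon=\eta+\frac{K^2}{n\eta}+\frac{1+\ln K}{J}.$$

(b) Fix $\theta\in(0,1]$ and $0<\delta<z(\theta)$. There is $K_0=K_0(\theta,\delta)$ such that the following holds for all $K\ge K_0$ and all $\eta\in[0,1]$. Give every suboptimal action the gap $\delta\lambda$ and the logged frequency $(1-\theta)/(K-1)$. Then

$$\mathrm{Loss}(P_j)\ge\delta^2\lambda\qquad\text{for every }j\ge0 .$$

Take $\eta=K/\sqrt n$. Then $\varepsilon\to0$ as $n,J\to\infty$ with $K$ fixed, and $\Lambda(\theta)$ is the smallest asymptotic constant valid for every $K$. The guarantee is best when the optimal action is never logged, and worst on expert data.

The two terms on the right of (3) correspond to the two kinds of search. When the optimal action is logged, the target's loss is at most about the square root of the current loss, in units of $\lambda$. When another action is logged, a large loss forces the optimal action's probability to grow, and that cannot continue indefinitely.

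### 4.3 The Gated Reuse Rule

Skipping a subtree does not require removing its bonus. We propose the following rule:

> The reused action keeps its bonus whenever its value is at least that of every other action. Its simulations still end at the root.

In our model, the gated rule never visits a suboptimal reused action and never searches the reused subtree.

**Theorem 3.** Consider the gated rule or MuZero, with $\eta=0$, $n>K^2$ and a uniform initial policy. For arbitrary logged actions, which may change between rounds,

$$\mathrm{Loss}(\bar P_J)\le\lambda\Big(\frac{\ln K}{J}+\frac{2K^2}{n}\Big).$$

Moreover, a search with any prior $p$ gives the optimal action at least $\lfloor np_1\rfloor$ visits.

For fixed $K$, the limiting loss is therefore $O(cn^{-3/2})$. This is smaller than ReZero's worst case on expert data by a factor of order $n$.

## 5 Examples

### 5.1 Toy Case

Take $n=50$, as in ReZero's experiments, and MuZero's constant $c=1.25$, so $\lambda=0.175$. Let there be two actions with gap $0.05$, expert data and no root noise. Start from a policy that is correct with probability $0.9$.

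ReZero's first search gives the wrong action $17$ visits, and its second gives it $49$. The probability of the correct action follows

$$0.90\ \to\ 0.66\ \to\ 0.02\ \to\ 0.02\ \to\ \cdots$$

These counts follow from (5) and (6) in the appendix. Under the gated rule or MuZero, the probability never falls below $0.9$.

### 5.2 Effect of the Horizon

Consider a deterministic problem with $H$ steps and $K$ actions per state. Run (2) at every state with the optimal action values $Q^*$, assuming a unique optimal action at each.

**Corollary 4.** Let $n>K^2$ and let the initial policy be uniform.

(a) If $\eta>0$ and the optimal action has logged frequency at most $\theta$ at every state, ReZero's averaged policy is at most $H\lambda(\Lambda(\theta)+2\varepsilon)$ suboptimal. On a chain of $H$ copies of the instance in Theorem 2(b), every iterate is at least $H\lambda\delta^2$ suboptimal.

(b) Take a chain with two actions per state, paying $1/H$ and $0$, with expert data and $\eta=0$. If $n\le c^2H^2/4$, every ReZero iterate $P_j$ with $j\ge1$ has return at most $1/n$, while the optimal return is $1$. This remains true when the reused values are the root averages from the backward pass. The averaged policy of the gated rule with exact values, or of MuZero, has return at least

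$$1-\frac{cH}{\sqrt n}\Big(\frac{\ln2}{J}+\frac8n\Big).$$

Thus, for fixed $c$, $H^{2/3}\ll n\le c^2H^2/4$ and $J\ge n$, the same data lead one rule to nearly the worst policy and the others to nearly the best.

### 5.3 Effect of Noise

With exact values one could simply make $c$ small. Once returns are noisy, no choice of $c$ removes the $n^{-1/2}$ loss.

**Proposition 5.** Let $K=2$, $\eta=0$ and $n\ge9$, with a uniform initial policy and a single logged action whose reused value is exact. The other action has independent $\mathcal N(0,\sigma^2)$ returns, with $\sigma>0$. It is scored with its sample mean, taken as $0$ before its first visit. Let $P_{j+1}$ be ReZero's expected target.

There is an absolute constant $\kappa_0>0$ such that, for every $c$ and $\sigma$, some reused value gives

$$\mathrm{Loss}(P_j)\ge\kappa_0\max\{c,\sigma\}/\sqrt n\qquad\text{for all }j\ge1 .$$

If $c\ge32\sigma$, this occurs on expert data with $\kappa_0=1/32$.

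## 6 Conclusion and Limitation

ReZero's guarantee for one search cannot be upgraded to a guarantee of policy improvement at a fixed budget. In the exact-value model, its worst-case loss has the sharp constant $\Lambda(\theta)$, which grows with the quality of the data. The loss comes from the missing bonus, and it can be avoided while still skipping the reused subtree.

The analysis has several limits. It treats tabular policies and the selection rule as printed by Xuan et al., without value normalization, and it makes no claim about their experiments. The multi-step results assume that searched actions return $Q^*$. Theorem 2(a) concerns the averaged policy and needs $\eta>0$, because rounding can trap a very small prior. The sharp constants for noisy returns and for online collection remain open, as does the behavior of the gated rule under noise.

## References

- S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
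- M. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.
- I. Danihelka, A. Guez, J. Schrittwieser and D. Silver. Policy improvement by planning with Gumbel. *ICLR*, 2022.
- J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. *ICML*, 2020.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- J. Schrittwieser et al. Online and offline reinforcement learning by planning with a learned model. *NeurIPS*, 2021.
- D. Shah, Q. Xie and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
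- D. Silver et al. A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. *Science*, 2018.
- D. J. Wu. Accelerating self-play learning in Go. arXiv:1902.10565, 2019.
- C. Xuan, Y. Niu, Y. Pu, S. Hu, Y. Liu and J. Yang. ReZero: Boosting MCTS-based algorithms by backward-view and entire-buffer reanalyze. arXiv:2404.16364, 2024.

## A Proof Materials

Put $\delta_b=\Delta_b/\lambda$, $\ell(P)=\mathrm{Loss}(P)/\lambda$ and $t_s=n\sqrt{s/(n-1)}\le n$. Write $N_b(s)$ for the count after $s$ simulations and $N_b$ for the final count. After subtracting $Q_1$ and dividing by $\lambda$, the score (1) becomes

$$-\delta_b+\mathbb 1\{b\in B\}\,\frac{p_b\,t_s}{1+N_b(s)}.\tag{4}$$

Action $1$ always has a nonnegative score. Hence it receives the first simulation, and a suboptimal action outside $B$ is never selected.

For the two lemmas, assume $n>K^2$ and $p_1>0$. Define

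$$\rho=1+\frac{K-1}{n},\qquad g(u)=\sum_{b\in B}\frac{p_b}{u+\delta_b},\qquad \alpha=\min\{u\ge0:g(u)\le\rho\}.$$

If $1\in B$, then $g(0)=\infty$, so $\alpha>0$ and $g(\alpha)=\rho$.

**Lemma A.** In every simulation after the first, the winning score is at least $\alpha$. Moreover, $\pi_b\le p_b/(\alpha+\delta_b)$ for $b\in B\setminus\{1\}$. If $1\in B$, then $\pi_1\le\max\{1/n,\ p_1/\alpha\}$.

*Proof.* Let $w\ge0$ be the winning score after $s\ge1$ simulations. Every $b\in B$ has score at most $w$, so $p_b/(w+\delta_b)\le(1+N_b(s))/t_s$. Summing gives

$$g(w)\le\frac{s+K}{t_s}=\frac{\sqrt{n-1}}{n}\Big(\sqrt s+\frac K{\sqrt s}\Big)\le\rho .$$

For the last inequality, $x+K/x$ is convex on $[1,\sqrt{n-1}]$. Its value at the right endpoint is at least its value at $1$, because $\sqrt{n-1}\ge K$. Thus $w\ge\alpha$.

If $b\in B$ is last selected at some $s\ge1$, its score at that time is $-\delta_b+p_bt_s/N_b\ge\alpha$. Since $t_s\le n$, we get $N_b\le np_b/(\alpha+\delta_b)$. Otherwise $N_b=0$, or $b=1$ and $N_1=1$. ∎

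**Lemma B.** Every target satisfies $\ell(\pi)\le1$. In addition:

(i) If $1\in B$, then $\alpha\le1$, $\ \ell(\pi)\le1-\alpha$, and $\pi_1\ge p_1/\alpha-K/n$.

(ii) If $B=\{2,\dots,K\}$ and $p=(1-\eta)P+\eta/K$, then $\ell(\pi)\le\eta+K/n+\min\{1,\sqrt{\ell(P)}\}$.

*Proof.* Lemma A gives

$$\ell(\pi)\le\sum_{b\in B}\frac{p_b\delta_b}{\alpha+\delta_b}\le1-\alpha g(\alpha)\le1.$$

In case (i), $g(\alpha)=\rho\ge1$, so $0\le\ell(\pi)\le1-\alpha$. Also,

$$\pi_1=1-\sum_{b\ne1}\pi_b\ge1-\Big(\rho-\frac{p_1}\alpha\Big)\ge\frac{p_1}\alpha-\frac Kn .$$

In case (ii), put $m_b=(1-\eta)P(b)\le p_b$ and $U=\sum_{b\ne1}m_b\delta_b/(\alpha+\delta_b)$. Then $\ell(\pi)\le\eta+U$ and $U\le1$. By Cauchy–Schwarz,

$$U^2\le\Big(\sum_{b\ne1}m_b\delta_b\Big)\sum_{b\ne1}\frac{m_b\delta_b}{(\alpha+\delta_b)^2}\le\ell(P)\,g(\alpha)\le\rho\,\ell(P).$$

Hence $U\le\sqrt\rho\,\min\{1,\sqrt{\ell(P)}\}$. The claim follows from $\sqrt\rho\le1+K/n$. ∎

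**Proof for Theorem 1.** A search with logged action $2$ has $N_2=0$. Consider logged action $1$, and write $q$ for the prior of action $2$. We claim that

$$\min\{n-3,\ nq/\delta-1\}\le N_2\le nq/\delta,\tag{5}$$

$$N_2=n-1\quad\text{if }q\ge\delta.\tag{6}$$

The upper bound in (5) holds because action $2$ has a nonnegative score at its last selection.

For the lower bound, if action $1$ receives only the first simulation, then $N_2=n-1$. Otherwise, let its last selection occur after $s\ge1$ simulations. Then $1+N_2(s)\ge qt_s/\delta$, and all later simulations select action $2$. Therefore

$$N_2\ge qt_s/\delta-1+(n-1-s).$$

The right side is concave in $s$. Evaluating it at $s=1$ and $s=n-1$ proves (5).

For (6), at every $s\ge1$ we have $N_2(s)\le s-1$. The bonus of action $2$ is therefore at least $qt_s/s\ge qn/(n-1)>\delta$, and action $2$ is selected.

Part (a) follows from $P_{j+1}(2)=\theta N_2/n$ and (5).

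For part (b), the upper bound is immediate. Put $M=\theta(1-3/n)$. By (5),

$$P_{j+1}(2)\ge\min\big\{M,\ \hat p+(\theta/\delta)(P_j(2)-\hat p)\big\}.$$

The assumption on $n$ says that $M>\hat p$, so the increasing affine map in this expression sends $M$ above $M$. Induction gives the lower bound.

For part (c), let $I=[\frac12-\frac1{2n-1},\frac12]$, which contains $P_0(2)$. Suppose it contains $P_0(2),\dots,P_j(2)$. Then $\beta(2)\in I$ and $P_j(2)\ge\delta$, so (6) gives

$$P_{j+1}(2)=(1-\tfrac1n)(1-\beta(2)).$$

This affine map of $\beta(2)$ is a contraction that fixes the midpoint $\frac{n-1}{2n-1}$ of $I$. Hence $P_{j+1}(2)\in I$. ∎

**Proof for Theorem 2(a).** Let $L=\ell(\bar P_J)$ and $\kappa=K^2/(n\eta)$. Since $L\le1$, we may assume $\varepsilon<1$. Put $x_j=p_j(1)\ge\eta/K$.

Suppose first that $\theta<1$. Let $\alpha_{a,j}$ be the level $\alpha$ for logged action $a$ in round $j$, and set

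$$\bar\alpha_j=\frac1{1-\theta}\sum_{a\ne1}\beta(a)\alpha_{a,j}.$$

For $a\ne1$, Lemma B(i) gives $\pi^a_1(p_j)\ge(1-\kappa)x_j/\alpha_{a,j}$. By Jensen's inequality,

$$x_{j+1}\ge(1-\eta)(1-\kappa)(1-\theta)\,\frac{x_j}{\bar\alpha_j}.$$

We have $x_0=1/K$ and $x_J\le1$. Multiplying over $j$ and applying the arithmetic–geometric mean inequality gives

$$\frac1J\sum_{j=0}^{J-1}\bar\alpha_j\ge(1-\theta)(1-\eta)(1-\kappa)K^{-1/J}\ge(1-\theta)(1-\varepsilon).\tag{7}$$

By Lemma B(i), searches with a suboptimal logged action contribute at most

$$(1-\theta)\big[1-(1-\theta)(1-\varepsilon)\big]=\theta(1-\theta)+(1-\theta)^2\varepsilon$$

to $L$. This bound also holds for $\theta=1$, when there are no such searches.

By Lemma B(ii) and concavity, searches with logged action $1$ contribute at most

$$\theta\Big(\eta+\frac Kn+\frac1J\sum_{j=0}^{J-1}\min\{1,\sqrt{\ell(P_j)}\}\Big)\le\theta\Big(\eta+\frac Kn+\frac1J+\sqrt L\Big)\le\theta\big(\varepsilon+\sqrt L\big).$$

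Adding the two contributions and using $(1-\theta)^2+\theta\le1$ yields

$$L-\theta\sqrt L\le\theta(1-\theta)+\varepsilon .$$

By (3), the left side equals $\theta(1-\theta)$ at $L=z(\theta)^2$. Beyond that point its derivative is at least $1/2$, since $z(\theta)\ge\theta$. Hence $L\le z(\theta)^2+2\varepsilon$. ∎

**Proof for Theorem 2(b).** For $\gamma>0$, put $\bar x=1-\delta-\gamma$. If $\theta<1$, also put

$$y=\frac{1-\delta-3\gamma}{1-\theta},\qquad h(\gamma)=y+\frac{\delta}{\delta+\bar x/y}.$$

At $\gamma=0$,

$$h(0)=\frac{1-\delta}{1-\theta}+\frac{\delta}{1-\theta+\delta}.$$

This exceeds $1$ exactly when $\delta^2<\theta\delta+\theta(1-\theta)$, which holds because $0<\delta<z(\theta)$.

Choose $\gamma>0$ with $3\gamma<1-\delta$ and, if $\theta<1$, with $h(\gamma)\ge1+\gamma$. Take $K_0=1+\lceil\gamma^{-2}\rceil$. Then $\rho\le1+\gamma$ and $1/n+1/K\le\gamma$.

We prove by induction that $x_j=p_j(1)\le\bar x$. Initially $x_0=1/K\le\gamma\le\bar x$. Every $x_j$ is positive, since action $1$ receives the first simulation of every search. Suppose $x=x_j\le\bar x$.

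*Logged action $1$.* Here $g(0)=(1-x)/\delta\ge1+\gamma/\delta>\rho$, so $\alpha>0$. The reused action has score $0$, and Lemma A gives $\pi_1=1/n$.

*Logged action $a\ne1$ with $p_j(a)\le\gamma$.* If $x/\alpha>y$, then $\alpha<\bar x/y$. Since $1-x-p_j(a)\ge\delta$, this would give

$$\rho=\frac x\alpha+\frac{1-x-p_j(a)}{\alpha+\delta}>y+\frac{\delta}{\bar x/y+\delta}=h(\gamma)\ge\rho,$$

a contradiction. Lemma A therefore gives $\pi_1\le y+1/n$.

*Other logged actions.* At most $1/\gamma$ actions have prior above $\gamma$. Their total logged frequency is at most $1/(\gamma(K-1))\le\gamma$.

Combining the cases,

$$P_{j+1}(1)\le\frac1n+(1-\delta-3\gamma)+\gamma .$$

For $\theta=1$ only the first case occurs, and the same bound holds. Consequently $x_{j+1}\le P_{j+1}(1)+1/K\le\bar x$, which completes the induction.

In particular, $P_j(1)\le1-\delta$ for all $j$. Thus $\ell(P_j)=\delta(1-P_j(1))\ge\delta^2$. ∎

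**Proof for Theorem 3.** Under both rules, $1\in B$ in every search.

Suppose a search ends with $N_1+1\le np_1$. Then some $b\ne1$ has $N_b>np_b$. At its last selection,

$$\frac{p_b}{N_b}<\frac1n\le\frac{p_1}{1+N_1}\le\frac{p_1}{1+N_1(s)},$$

so its score was below that of action $1$. This contradiction proves $N_1\ge\lfloor np_1\rfloor$.

By induction, $x_j=P_j(1)\ge\lfloor n/K\rfloor/n\ge1/(2K)$. Put $\kappa=2K^2/n$. We may assume $\kappa<1$, since $\ell(\bar P_J)\le1$.

Let $\bar\alpha_j$ be the average level over all searches in round $j$. Lemma B(i) and Jensen's inequality give

$$\ell(P_{j+1})\le1-\bar\alpha_j,\qquad x_{j+1}\ge(1-\kappa)x_j/\bar\alpha_j .$$

As in (7), the average of $\bar\alpha_0,\dots,\bar\alpha_{J-1}$ is at least $(1-\kappa)K^{-1/J}\ge1-\kappa-(\ln K)/J$. The bound follows. ∎

**Proof for Corollary 4.** Telescoping $V^*$ along an episode shows that a policy's suboptimality is the expected sum of its per-state losses. This is the performance difference identity (Kakade and Langford, 2002). Part (a) follows from Theorem 2 and the monotonicity of $\Lambda$. The last claim of part (b) follows from Theorem 3.

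For ReZero in part (b), allow any reused value at most $Q^*$. Suppose the wrong action has prior $q\ge1/2$. Once the correct action has been visited, $N_2(s)\le s-1$. The wrong action's unscaled bonus is then at least

$$cq/\sqrt s>c/(2\sqrt n)\ge1/H .$$

So the correct action receives at most one visit, and the next prior again has $q\ge1/2$. This holds at every state and in every round, so the return is at most $1/n$.

Finally, each root average in the backward pass averages exact action values and the reused value. By backward induction it is at most $V^*$, so these reused values are covered. ∎

**Proof for Proposition 5.** Draw the returns of the searched action in advance, and let $S_m$ be the sum of the first $m$. Let $q$ be its prior.

*Case $c\ge32\sigma$.* Give the logged action the value $\Delta=c/(16\sqrt n)$, so that it is optimal. Suppose $q\ge1/2$. By Kolmogorov's maximal inequality, with probability at least $1-256\sigma^2/c^2\ge3/4$ we have $S_m>-c\sqrt n/16$ for all $m\le n$.

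On this event, for $s\ge n/4$ and $1\le m\le n$,

$$m\Big(\frac{S_m}m+\frac{cq\sqrt s}{1+m}-\Delta\Big)\ge S_m+\frac{c\sqrt n}8-\frac{c\sqrt n}{16}>0 .$$

For $m=0$, the bonus also exceeds $\Delta$. The searched action therefore receives at least $n-\lceil n/4\rceil\ge2n/3$ visits. Its expected share is at least $1/2$, so the condition $q\ge1/2$ persists. The loss in every round is at least $\Delta/2=c/(32\sqrt n)$.

*Case $c<32\sigma$.* Give the logged action the value $-\sigma/\sqrt n$, so that it is suboptimal. Let $m=\lfloor n/2\rfloor\ge n/3$. The event $S_m<-33\sigma\sqrt n$ has probability at least $\Phi(-58)$, where $\Phi$ is the standard normal distribution function.

On this event, if the searched action reaches $m$ visits, its score from then on is at most

$$(S_m+c\sqrt n)/m<-\sigma/\sqrt n,$$

whatever its prior. It is never selected again, so at least half the visits go to the suboptimal action. The loss for $j\ge1$ is at least $\Phi(-58)\sigma/(2\sqrt n)$.

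Since $\max\{c,\sigma\}\le32\sigma$ in this case, $\kappa_0=\Phi(-58)/64$ covers both cases. We have not optimized this constant. ∎
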